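\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\xh}{\hat{x}}
\newcommand{\yh}{\hat{y}}
\newcommand{\fh}{\hat{f}}
\newcommand{\bh}{\hat{b}}
\newcommand{\bt}{\tilde{b}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tZ}{\tilde{Z}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf A Short Proof of the Tight Finite-Time Bounds for\\ Two-Time-Scale Linear Stochastic Approximation\\ with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

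\begin{document}
\maketitle

\begin{abstract}
Two-time-scale linear stochastic approximation (SA) solves a pair of coupled linear equations from noisy samples. For Markovian samples, Haque, Khodadadian and Maguluri showed that the second moments of the error equal their asymptotic values up to explicit higher-order terms.

We give a short, self-contained proof of their theorem. It uses neither a time-varying decoupling of the iterates nor a preliminary stability analysis. One substitution leads to a triangular recursion for the second moments, and solving it gives stability and the rates together. The constant in the higher-order terms improves from $\cO(d^2)$ to $\cO(d)$.

One exponent in the original statement contains a parameter $\varrho$ that is described as arbitrary. For some values of $\varrho$ the statement is false. We determine exactly the values for which it is true and prove it for all of them. They include the value treated in the original proof.
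\end{abstract}

\section{Introduction}

Stochastic approximation (SA) \cite{RM51} solves equations whose coefficients can only be sampled. In its two-time-scale form \cite{Bor97}, two groups of variables move with step sizes of different orders. The linear version reads
\begin{subequations}\label{eq:sa}
\begin{align}
y_{k+1}&=y_k+\beta_k\big(b_1(O_k)-A_{11}(O_k)y_k-A_{12}(O_k)x_k\big),\\
x_{k+1}&=x_k+\alpha_k\big(b_2(O_k)-A_{21}(O_k)y_k-A_{22}(O_k)x_k\big),
\end{align}
\end{subequations}
where $\{O_k\}$ is a Markov chain and $\beta_k/\alpha_k\to0$. Examples are Polyak--Ruppert averaging \cite{PJ92} and the gradient temporal difference methods of reinforcement learning \cite{SMP09}.

Haque, Khodadadian and Maguluri \cite[Theorem 4.1]{HKM24} obtained finite-time expansions of the three second-moment matrices of \eqref{eq:sa}, with exact leading terms. Their proof is long and rests on about twenty lemmas. This paper makes three contributions.
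\begin{enumerate}
\item \textbf{A Short Proof:} We derive the expansions, under the same assumptions, from three elementary lemmas. Two main components of the original argument, the decoupling recursion and the proof that the iterates are bounded in mean square, turn out to be unnecessary. Beyond standard linear algebra and probability, we use only the geometric mixing of a finite ergodic chain.
\item \textbf{Dimension Dependence:} The argument works in the nuclear norm and gives a higher-order constant $\cO(d)$. The earlier constants were $\cO(d^2)$ for the matrices and $\cO(d^3)$ for the mean squared error.
\item \textbf{The Range of the Slow Exponent:} The remainder for $y_k$ is stated in \cite{HKM24} for every $\varrho\in(0,1)$, with a proof written for one value. We give a counterexample to the unrestricted claim, and a necessary and sufficient condition on $\varrho$.
\end{enumerate}

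Section \ref{sec:related} discusses earlier work and the origin of our tools. Sections \ref{sec:form} and \ref{sec:main} give the setting and the results, Section \ref{sec:sketch} explains the argument, and Section \ref{sec:conc} concludes. The complete proofs are in the appendix. Table \ref{tab} compares the two proofs.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|l|p{6.2cm}|p{4.8cm}|}
\hline
 & \cite{HKM24} & This paper\\ \hline
Coupling of $x_k$ and $y_k$ & Matrices $L_k$ defined by a nonlinear recursion & Left in the remainder\\ \hline
Mean-square stability & Separate Lyapunov analysis & Consequence of the expansion\\ \hline
Markovian noise & Poisson equation in each noise--iterate product & One substitution\\ \hline
Higher-order terms & Joint induction in weighted norms & One linear lemma, used three times\\ \hline
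Constant & $\cO(d^2)$, operator norm & $\cO(d)$, nuclear norm\\ \hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{Asymptotic Analysis:} Konda and Tsitsiklis \cite{KT04} found the limiting covariances of linear two-time-scale SA with independent noise. They introduced the decoupling matrices $L_k$, and they treated the fast, cross and slow moments in that order, as we do. Central limit theorems for nonlinear recursions are proved in \cite{MP06} for martingale noise and in \cite{HDE24} for Markovian noise.

\textbf{Finite-Time Analysis:} For a single time-scale, Chen, Devraj, Bu\v{s}i\'c and Meyn \cite{CDBM20} expanded the covariance under Markovian noise and showed how the spectrum of the mean matrix limits the rate. For \eqref{eq:sa}, Kaledin et al.\ \cite{KMN20} proved mean-square bounds of the right order. The theorem we reprove is that of \cite{HKM24}, and we know of no other proof of it. Later, Kong, Zeng, Doan and Srikant \cite{KZDS25} obtained second-moment expansions for martingale noise, and Butyrin et al.\ \cite{BRN25} obtained moment bounds and Gaussian approximations. Both take slow step sizes that decay more slowly than $1/k$. These four two-time-scale papers all use the matrices $L_k$. Han, Li and Zhang \cite{HLZ24} work directly with the cross moment of the tracking error and the slow error. They obtain upper bounds for strongly monotone nonlinear problems with martingale noise.

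\textbf{Origin of the Tools:} The use of the Poisson equation in SA is classical \cite{BMP90}, and adding a small correction to the iterate is the perturbed state method \cite{KY03}. The computation closest to ours is that of Madhusudanarao and Singh \cite{MS26}. They apply a Poisson correction and the same constant change of coordinates, and they identify a triangular system for the rescaled covariance blocks. Their setting is a stationary nonlinear recursion with constant step sizes, and a moment bound is among their hypotheses. Our Lemma \ref{lem:linear} is a matrix form of Chung's lemma \cite{Chu54}, and absorbing a running maximum is a standard device in differential equations. Our contribution is the observation that, with these tools, every remainder is a vanishing multiple of the rescaled moments under study. Nothing therefore needs to be proved about the iterates in advance.

\section{Problem Formulation}\label{sec:form}

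Let $y\in\mathbb{R}^{d_y}$, $x\in\mathbb{R}^{d_x}$ and $d=\max\{d_x,d_y\}$. In stacked vectors and block matrices the slow component comes first. Thus $A(o)=[A_{ij}(o)]$ and $b(o)=(b_1(o),b_2(o))$ are samples of a matrix $A=[A_{ij}]$ and a vector $b=(b_1,b_2)$. The target of \eqref{eq:sa} is the solution $(y^*,x^*)$ of
\[
A_{11}y+A_{12}x=b_1,\qquad A_{21}y+A_{22}x=b_2 .
\]
The three assumptions below are those of \cite{HKM24}. The first ensures that this solution exists and is unique.

\begin{assumption}\label{a:hurwitz}
Both $-A_{22}$ and $-\Delta$ are Hurwitz, where $\Delta=A_{11}-A_{12}A_{22}^{-1}A_{21}$.
\end{assumption}

\begin{assumption}\label{a:chain}
The chain $\{O_k\}$ has a finite state space and an irreducible, aperiodic kernel $P$. Under its stationary law $\mu$, the means of $A(\cdot)$ and $b(\cdot)$ are $A$ and $b$.
\end{assumption}

\begin{assumption}\label{a:step}
With $n_k=k+K_0$, the step sizes are $\alpha_k=\alpha n_k^{-\xi}$ and $\beta_k=\beta n_k^{-1}$. Here $K_0\ge1$, $\alpha,\beta>0$ and $0.5<\xi<1$, and the matrix $-(\Delta-\frac{1}{2\beta}I)$ is Hurwitz.
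\end{assumption}

The law of $O_0$ is arbitrary. The initial point may be random, provided that it is square integrable and that the chain is Markov with respect to $\cF_k=\sigma(x_0,y_0,O_0,\dots,O_k)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm (the sum of the singular values). Note that $\|\cdot\|\le\|\cdot\|_*$.

\section{Main Results}\label{sec:main}

The errors of interest are
\[
\yh_k=y_k-y^*,\qquad \xh_k=x_k-x^*+A_{22}^{-1}A_{21}(y_k-y^*).
\]
Let $\bt(o)=b(o)-A(o)(y^*,x^*)$ be the noise at the solution. It has mean zero under $\mu$, so $\bh=\sum_{j\ge0}P^j\bt$ converges and solves the Poisson equation $\bh-P\bh=\bt$.

\begin{definition}
The noise covariance is
\[
\Gamma=\begin{bmatrix}\Gamma^y&\Gamma^{yx}\\ \Gamma^{xy}&\Gamma^x\end{bmatrix}
=\E_\mu\big[\bh\bt^\top+\bt\bh^\top-\bt\bt^\top\big].
\]
The matrices $\Sigma^x$, $\Sigma^{xy}=(\Sigma^{yx})^\top$ and $\Sigma^y$ are the unique solutions, in turn, of\footnote{The theorem in \cite{HKM24} displays the left side of \eqref{eq:sxy} as $A_{12}\Sigma^x+\Sigma^{xy}A_{22}^\top$. This is a transposition misprint, since the two terms have different shapes when $d_x\ne d_y$. The proof there uses \eqref{eq:sxy}.}
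\begin{subequations}\label{eq:sigma}
\begin{align}
A_{22}\Sigma^x+\Sigma^xA_{22}^\top&=\Gamma^x,\label{eq:sx}\\
A_{22}\Sigma^{xy}+\Sigma^xA_{12}^\top&=\Gamma^{xy},\label{eq:sxy}\\
\big(\Delta-\tfrac1{2\beta}I\big)\Sigma^y+\Sigma^y\big(\Delta-\tfrac1{2\beta}I\big)^\top&=\Gamma^y-A_{12}\Sigma^{xy}-\Sigma^{yx}A_{12}^\top.\label{eq:sy}
\end{align}
\end{subequations}
\end{definition}

\begin{definition}
A number $g>0$ is \emph{admissible} if $\sup_{t\ge0}e^{(1+g)t/(2\beta)}\|e^{-t\Delta}\|<\infty$.
\end{definition}

Put $g^*=2\beta\min_i\operatorname{Re}\lambda_i(\Delta)-1$. Every $g\in(0,g^*)$ is admissible and no $g>g^*$ is. Assumption \ref{a:step} says that $g^*>0$, so admissible numbers always exist. Given one, the assumptions provide $\kappa\ge1$, $a>0$ and $\rho\in(0,1)$ such that, for all $o$, $k$ and $t\ge0$,
\begin{equation}\label{eq:constants}
\begin{aligned}
&\|A(o)\|\le\kappa, &\qquad& \textstyle\sum_{o'}|P^k(o'|o)-\mu(o')|\le\kappa\rho^k,\\
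&\|e^{-tA_{22}}\|\le\kappa e^{-at}, && \|e^{-t\Delta}\|\le\kappa e^{-(1+g)t/(2\beta)}.
\end{aligned}
\end{equation}
Finally, let
\[
m=\min(\xi-0.5,\,1-\xi),\qquad B^2=\E|y_0-y^*|^2+\E|x_0-x^*|^2+\max_o|\bt(o)|^2 .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:hurwitz}--\ref{a:step} hold, and let $g\neq m$ be admissible. Then, for every $k\ge0$,
\begin{align}
\big\|\E[\yh_k\yh_k^\top]-\beta_k\Sigma^y\big\|_*&\le\frac{cB^2}{(k+K_0)^{1+\min(g,\,m)}},\label{eq:mainy}\\
\big\|\E[\xh_k\yh_k^\top]-\beta_k\Sigma^{xy}\big\|_*&\le\frac{cB^2}{(k+K_0)^{\min(\xi+0.5,\,2-\xi)}},\label{eq:mainxy}\\
\big\|\E[\xh_k\xh_k^\top]-\alpha_k\Sigma^x\big\|_*&\le\frac{cB^2}{(k+K_0)^{\min(1.5\xi,\,1)}}.\label{eq:mainx}
\end{align}
The constant $c$ depends only on $\alpha,\beta,\xi,K_0,\kappa,\rho,a$ and $g$.
\end{theorem}

The exponents in \eqref{eq:mainxy} and \eqref{eq:mainx} are those of \cite{HKM24}. The choice $g=(1-\varrho)m$ gives their exponent in \eqref{eq:mainy}; see Section \ref{sec:range}. Since $|\operatorname{tr}V|\le\|V\|_*$, the mean squared error follows with the same constant.

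\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main},
$\big|\E|\yh_k|^2-\beta_k\operatorname{tr}\Sigma^y\big|\le cB^2(k+K_0)^{-1-\min(g,m)}$ for every $k\ge0$.
\end{corollary}

\textbf{Dependence on the dimension:} The convention in \cite{HKM24} is that operator norms, stability constants and mixing constants do not grow with $d$, while the noise vectors and the initial error have length $\cO(\sqrt d)$. Under this convention $c=\cO(1)$ and $B^2=\cO(d)$. The constant in Theorem \ref{thm:main} and Corollary \ref{cor} is therefore $\cO(d)$.

\subsection{The range of the slow exponent}\label{sec:range}

The bound on the slow iterate is stated in \cite{HKM24} as
\begin{equation}\label{eq:claim}
\sup_{k\ge0}\ (k+K_0)^{1+(1-\varrho)m}\,\big\|\E[\yh_k\yh_k^\top]-\beta_k\Sigma^y\big\|<\infty
\end{equation}
for an arbitrary $\varrho\in(0,1)$. In this generality it is false, because the initial error may decay too slowly. Take scalar iterates with $A(o)=I$, $b(o)=0$, $\beta=0.55$, $\xi=0.75$ and $K_0=y_0=1$. All three assumptions hold and $\Sigma^y=0$. But $\yh_k^2=\prod_{j=1}^k(1-0.55/j)^2$ has exact order $k^{-1.1}$, whereas \eqref{eq:claim} with $\varrho=0.5$ requires $\cO(k^{-1.125})$. The next result shows that Theorem \ref{thm:main} covers every $\varrho$ for which the claim is valid.

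\begin{proposition}\label{prop:range}
Fix $\Delta$, $\beta$ and $\xi$ as in Assumption \ref{a:step}, and fix $\varrho\in(0,1)$. Then \eqref{eq:claim} holds for all problems that have these parameters and satisfy Assumptions \ref{a:hurwitz}--\ref{a:step} if and only if $(1-\varrho)m$ is admissible.
\end{proposition}

In particular, every $\varrho\in(0,1)$ is allowed when $g^*\ge m$. When $g^*>m$, Theorem \ref{thm:main} also gives the endpoint $\varrho=0$.

\textbf{The value used in the original proof:} Let $\Delta_\beta=\Delta-\frac1{2\beta}I$, let $Q$ solve $\Delta_\beta^\top Q+Q\Delta_\beta=I$, and put $g_Q=\beta/\|Q\|$. The proof in \cite{HKM24} is carried out for $1-\varrho=g_Q/(4+g_Q)$. This value is always covered. Indeed, solutions of $\dot v=-\Delta_\beta v$ satisfy $\frac{d}{dt}v^\top Qv=-|v|^2\le-v^\top Qv/\|Q\|$, so
\[
\|e^{-t\Delta}\|\le\big(\|Q\|\|Q^{-1}\|\big)^{1/2}e^{-(1+g_Q)t/(2\beta)}.
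\]
Hence $g_Q$ is admissible, and so is the smaller number $(1-\varrho)m$.

\subsection{Polyak--Ruppert averaging}

If $A_{11}(\cdot)=I$, $A_{12}(\cdot)=-I$, $A_{21}(\cdot)=0$, $b_1(\cdot)=0$ and $\beta=K_0=1$, then $y_k$ is the average of $x_0,\dots,x_{k-1}$ for $k\ge1$. Here $\Delta=I$, so $g=1$ is admissible. Also $\Gamma^y=\Gamma^{xy}=0$, so \eqref{eq:sigma} gives $\Sigma^{xy}=A_{22}^{-1}\Sigma^x$ and $\Sigma^y=\Sigma^{xy}+\Sigma^{yx}=A_{22}^{-1}\Gamma^xA_{22}^{-\top}$. Theorem \ref{thm:main} yields
\[
\Big\|\E[(y_k-x^*)(y_k-x^*)^\top]-\frac{A_{22}^{-1}\Gamma^xA_{22}^{-\top}}{k+1}\Big\|_*\le\frac{cB^2}{(k+1)^{1+m}}.
\]
The corresponding exponent in \cite{HKM24} is $1+m/2$.

\section{Proof Sketch}\label{sec:sketch}

The three moments are expected to have sizes $\beta_k$, $\beta_k$ and $\alpha_k$. Let $M_k$ measure the largest factor by which they have exceeded these sizes up to time $k$. We express every error in terms of $M_k$, and show only at the end that $M_k$ is bounded.

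\subsection{Removing the Markovian noise}
We add to the iterate the step size times the solution of the Poisson equation. The corrected iterate is driven by a martingale difference whose covariance is close to $\Gamma$, together with a drift error of size $\alpha_k\sqrt{M_k}$ (Lemma \ref{lem:correct}). Because the correction is made before squaring, no telescoping terms appear later.

\subsection{Leaving the iterates coupled}
In the coordinates $(\yh_k,\xh_k)$ the mean drift is block triangular, up to a term of relative size $\beta_k/\alpha_k$. The matrices $L_k$ of \cite{KT04} make it exactly triangular. But the variation of the step sizes already causes an error of that relative size, so we leave the term in the remainder. One outer product then gives all three moment recursions (Lemma \ref{lem:moments}). They are solved one after another by Lemma \ref{lem:linear}.

\subsection{Obtaining stability last}
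Each remainder is bounded by one of the moments or by a product of two $L^2$ norms, so it is at most linear in $M_k$. We therefore obtain Theorem \ref{thm:main} with an extra factor $M_k$ on the right. These bounds imply that $M_k$ is at most a constant plus $M_k/2$, which removes the factor.

\section{Conclusion and Future Directions}\label{sec:conc}

The expansions of \cite{HKM24} follow from one substitution, one outer product and a lemma on linear recursions. The same argument gives a constant that is linear in the dimension and covers the whole valid range of $\varrho$.

We have not tried to improve the exponent $m$. Its term $\xi-0.5$ comes from the Cauchy--Schwarz inequality, and an estimate of the bias of the iterates might sharpen it. It would also be useful to know whether stability can be obtained last for nonlinear recursions, where the remainders involve higher moments.

\appendix

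\section{Notation}\label{app:notation}

\textbf{Normalization:} Let $w_k=(y_k-y^*,x_k-x^*)$ and $D_k=\operatorname{diag}(\beta_kI,\alpha_kI)$. Then \eqref{eq:sa} becomes
\begin{equation}\label{eq:w}
w_{k+1}=w_k+D_k\big(f(O_k,w_k)-Aw_k\big),\qquad f(o,w)=\bt(o)-(A(o)-A)w .
\end{equation}
If $B=0$ there is nothing to prove. Otherwise, dividing $w_0$ and $\bt$ by $B$ divides each $w_k$ by $B$, and divides $\Gamma,\Sigma^x,\Sigma^{xy},\Sigma^y$ by $B^2$. So we assume $B=1$.

\textbf{Constants:} A \emph{constant} depends only on $\alpha,\beta,\xi,K_0,\kappa,\rho,a,g$. The symbol $\lesssim$ denotes an inequality up to a constant factor, valid for all $k\ge0$. We write $\cO(s)$ for a random vector whose $L^2$ norm is $\lesssim s$, or for a deterministic matrix or scalar whose nuclear norm is $\lesssim s$. We use the following dimension-free facts without comment:
\[
\|FVG\|_*\le\|F\|\,\|V\|_*\|G\|,\qquad
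\|\E[uv^\top]\|_*\le\|u\|_{L^2}\|v\|_{L^2},\qquad
\|\E[uu^\top]\|_*=\|u\|_{L^2}^2 .
\]
By \eqref{eq:constants} we have $|\bh(o)|\lesssim1$, hence $\Gamma=\cO(1)$, and $\|A_{22}^{-1}\|=\|\int_0^\infty e^{-tA_{22}}dt\|\le\kappa/a$. When $-F$ is Hurwitz, the unique solution of $FV+VF^\top=W$ is $\int_0^\infty e^{-tF}We^{-tF^\top}dt$. Thus \eqref{eq:sigma} and \eqref{eq:constants} give $\Sigma^x,\Sigma^{xy},\Sigma^y=\cO(1)$.

\textbf{Step sizes:} Put $\eps_k=\beta_k/\alpha_k$ and $p=\min(\xi/2,1-\xi)$. Then $p\ge m$, $\beta_k\lesssim\alpha_k\lesssim1$, and
\begin{equation}\label{eq:steps}
\eps_k+\sqrt{\alpha_k}\lesssim n_k^{-p},\qquad \alpha_k/\sqrt{\beta_k}\lesssim n_k^{-m}.
\end{equation}
The exponents in \eqref{eq:mainxy} and \eqref{eq:mainx} are $1+m$ and $\xi+p$.

\textbf{Coordinates:} Define
\[
T=\begin{bmatrix}I&0\\A_{22}^{-1}A_{21}&I\end{bmatrix},\qquad
T_k=\begin{bmatrix}I&0\\ \eps_kA_{22}^{-1}A_{21}&I\end{bmatrix},\qquad
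H=\begin{bmatrix}\Delta&A_{12}\\0&A_{22}\end{bmatrix}.
\]
These matrices and $T^{-1}$ have operator norm $\lesssim1$, and
\begin{equation}\label{eq:T}
Tw_k=(\yh_k,\xh_k),\qquad A=HT,\qquad TD_k=D_kT_k,\qquad \|T_k-I\|\lesssim\eps_k .
\end{equation}

\textbf{The running maximum:} Let
\[
M_k=1+\max_{j\le k}\left(\frac{\|\E[\yh_j\yh_j^\top]\|_*}{\beta_j}+\frac{\|\E[\xh_j\yh_j^\top]\|_*}{\beta_j}+\frac{\|\E[\xh_j\xh_j^\top]\|_*}{\alpha_j}\right).
\]
By \eqref{eq:w}, $1+|w_{k+1}|\lesssim1+|w_k|$. Hence $M_k\le C_0^{k+1}$ for a constant $C_0$, and in particular $M_k$ is finite. The definition of $M_k$ and \eqref{eq:w} give
\begin{equation}\label{eq:sizes}
\yh_k=\cO(\sqrt{\beta_kM_k}),\qquad \xh_k,\,w_k=\cO(\sqrt{\alpha_kM_k}),\qquad w_{k+1}-w_k=\cO(\alpha_k\sqrt{M_k}).
\end{equation}

\textbf{The corrected iterate:} Let $P$ act on the first argument of $f$. Since $f(\cdot,w)$ has mean zero under $\mu$, the series $\fh=\sum_{j\ge0}P^jf$ converges and satisfies $\fh-P\fh=f$. It has the form $\fh(o,w)=\bh(o)-\hat A(o)w$, where $\|\hat A(o)\|\lesssim1$ by \eqref{eq:constants}. Set
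\[
u_k=(u_k^y,u_k^x)=T\big(w_k+D_k\fh(O_k,w_k)\big),\qquad
S_k=\E[u_ku_k^\top]=\begin{bmatrix}Y_k&Z_k^\top\\Z_k&X_k\end{bmatrix}.
\]

\section{Proofs of the Main Results}\label{app:main}

The three lemmas used here are stated and proved in Appendix \ref{app:lemmas}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\tX_k=X_k-\alpha_k\Sigma^x$, $\tZ_k=Z_k-\beta_k\Sigma^{xy}$ and $\tY_k=Y_k-\beta_k\Sigma^y$. All three are $\cO(1)$ at $k=0$. The step sizes satisfy
\[
\alpha_k-\alpha_{k+1}=\cO(\alpha_k^2\eps_k),\qquad
\beta_k-\beta_{k+1}=\beta_k^2/\beta+\cO(\beta_k^3)=\cO(\alpha_k\beta_k\eps_k).
\]
Substitute into the recursions \eqref{eq:rec} of Lemma \ref{lem:moments}. The leading terms cancel by \eqref{eq:sigma}, with the term $\beta_k^2\Sigma^y/\beta$ accounting for the shift of $\Delta$ in \eqref{eq:sy}. What remains is
\begin{align*}
\tX_{k+1}&=\tX_k-\alpha_k(A_{22}\tX_k+\tX_kA_{22}^\top)+\cO(\alpha_k^2n_k^{-p}M_k),\\
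\tZ_{k+1}&=\tZ_k-\alpha_kA_{22}\tZ_k-\beta_k\tX_kA_{12}^\top+\cO(\alpha_k\beta_kn_k^{-m}M_k),\\
\tY_{k+1}&=\tY_k-\beta_k(\Delta\tY_k+\tY_k\Delta^\top)-\beta_k(A_{12}\tZ_k+\tZ_k^\top A_{12}^\top)+\cO(\beta_k^2n_k^{-m}M_k).
\end{align*}
We apply Lemma \ref{lem:linear} to each line. If $\cL V=FV+VG^\top$, then $e^{-t\cL}V=e^{-tF}Ve^{-tG^\top}$, so the decay rate $\lambda$ can be read from \eqref{eq:constants}.
\begin{itemize}
\item For the first line, part (i) with $\lambda=2a$ and $s=\xi+p$ gives $\tX_k=\cO(\alpha_kn_k^{-p}M_k)$.
\item Since $p\ge m$, the $\tX_k$ term of the second line now fits into its remainder. Part (i) with $\lambda=a$ and $s=1+m$ gives $\tZ_k=\cO(\beta_kn_k^{-m}M_k)$.
\item The $\tZ_k$ terms of the third line now fit into its remainder. Part (ii) with $\lambda\beta=1+g$ and $s=1+m$ gives $\tY_k=\cO(\beta_kn_k^{-\theta}M_k)$, where $\theta=\min(g,m)>0$.
\end{itemize}
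By \eqref{eq:compare}, the same estimates hold for the uncorrected moments:
\begin{equation}\label{eq:almost}
\begin{aligned}
\E[\yh_k\yh_k^\top]/\beta_k&=\Sigma^y+\cO(n_k^{-\theta}M_k),\\
\E[\xh_k\yh_k^\top]/\beta_k&=\Sigma^{xy}+\cO(n_k^{-m}M_k),\\
\E[\xh_k\xh_k^\top]/\alpha_k&=\Sigma^x+\cO(n_k^{-p}M_k).
\end{aligned}
\end{equation}

It remains to bound $M_k$. Inserting \eqref{eq:almost} into its definition gives a constant $C$ with
\[
M_k\le C+C\max_{j\le k}n_j^{-\theta}M_j\qquad\text{for all }k\ge0 .
\]
Choose a constant $k_0$ with $Cn_{k_0}^{-\theta}\le1/2$. Splitting the maximum at $k_0$ gives $M_k\le C+CM_{k_0}+M_k/2$. As $M_k$ is finite, $M_k\le2C(1+C_0^{k_0+1})\lesssim1$. Now \eqref{eq:almost} is the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:range}]
Let $g=(1-\varrho)m$, so that $0<g<m$. If $g$ is admissible, then \eqref{eq:claim} follows from \eqref{eq:mainy}.

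Conversely, suppose that \eqref{eq:claim} holds for all problems with the given parameters. In this paragraph, implied constants may depend on the problem. Take $A(o)=\operatorname{diag}(\Delta,I)$, $b(o)=0$ and $K_0=1+\beta\|\Delta\|$. Then $\Sigma^y=0$ and $\yh_k=\Phi_ky_0$, where $\Phi_k=\prod_{j<k}(I-\beta_j\Delta)$. Letting $y_0$ run through a basis, we get $\|\Phi_k\|\lesssim n_k^{-(1+g)/2}$. The matrices $F_j=e^{\beta_j\Delta}(I-\beta_j\Delta)$ are invertible and satisfy $\|F_j-I\|\lesssim\beta_j^2$, so the products $\prod_{j<k}F_j^{-1}$ are bounded. With $t_k=\sum_{j<k}\beta_j=\beta\log n_k+\cO(1)$, it follows that
\[
\|e^{-t_k\Delta}\|=\Big\|\Phi_k\prod_{j<k}F_j^{-1}\Big\|\lesssim e^{-(1+g)t_k/(2\beta)}.
\]
The times $t_k$ increase from $0$ to infinity with bounded gaps, so the bound extends to all $t\ge0$. Hence $g$ is admissible.
\end{proof}

\section{Lemmas}\label{app:lemmas}

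\subsection{Technical lemmas}

\begin{lemma}\label{lem:correct}
The corrected iterate satisfies
\begin{equation}\label{eq:close}
u_k^y=\yh_k+\cO(\beta_k\sqrt{M_k}),\qquad u_k^x=\xh_k+\cO(\alpha_k\sqrt{M_k}).
\end{equation}
Moreover $u_{k+1}=u_k+D_kh_k$, where
\begin{equation}\label{eq:h}
\E[h_k\mid\cF_k]=-T_kHu_k+r_k,\qquad r_k=\cO(\alpha_k\sqrt{M_k}),\qquad
\E[h_kh_k^\top]=\Gamma+\cO(n_k^{-p}M_k).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:moments}
The blocks of $S_k$ satisfy
\begin{equation}\label{eq:compare}
\begin{gathered}
Y_k-\E[\yh_k\yh_k^\top]=\cO(\beta_kn_k^{-m}M_k),\qquad
Z_k-\E[\xh_k\yh_k^\top]=\cO(\beta_kn_k^{-m}M_k),\\
X_k-\E[\xh_k\xh_k^\top]=\cO(\alpha_kn_k^{-p}M_k),
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:rec}
\begin{aligned}
X_{k+1}&=X_k-\alpha_k(A_{22}X_k+X_kA_{22}^\top)+\alpha_k^2\big(\Gamma^x+\cO(n_k^{-p}M_k)\big),\\
Z_{k+1}&=Z_k-\alpha_kA_{22}Z_k-\beta_kX_kA_{12}^\top+\alpha_k\beta_k\big(\Gamma^{xy}+\cO(n_k^{-m}M_k)\big),\\
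Y_{k+1}&=Y_k-\beta_k(\Delta Y_k+Y_k\Delta^\top+A_{12}Z_k+Z_k^\top A_{12}^\top)+\beta_k^2\big(\Gamma^y+\cO(n_k^{-m}M_k)\big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:linear}
Let $\lambda,s>0$ be constants. Let $\cL$ be a linear map on matrices such that, in the norm induced by $\|\cdot\|_*$, we have $\|\cL\|\lesssim1$ and $\|e^{-t\cL}\|\lesssim e^{-\lambda t}$ for all $t\ge0$. Suppose that $V_0=\cO(1)$ and
\[
V_{k+1}=(I-\gamma_k\cL)V_k+\cO(\gamma_kn_k^{-s}M_k).
\]
\begin{enumerate}
\item[(i)] If $\gamma_k=\alpha_k$, then $V_k=\cO(n_k^{-s}M_k)$.
\item[(ii)] If $\gamma_k=\beta_k$ and $\lambda\beta\ne s$, then $V_k=\cO(n_k^{-\min(s,\lambda\beta)}M_k)$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:correct}]
By \eqref{eq:sizes}, both $\fh(O_k,w_k)$ and $\fh(O_{k+1},w_{k+1})$ are $\cO(\sqrt{M_k})$. Since $u_k-Tw_k=D_kT_k\fh(O_k,w_k)$, this proves \eqref{eq:close}. In particular,
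\begin{equation}\label{eq:usize}
u_k^y=\cO(\sqrt{\beta_kM_k}),\qquad u_k^x=\cO(\sqrt{\alpha_kM_k}).
\end{equation}

From \eqref{eq:w}, \eqref{eq:T} and $f-\fh=-P\fh$ we obtain the exact identity $u_{k+1}=u_k+D_kh_k$, where
\[
h_k=T_k\Big(D_k^{-1}D_{k+1}\fh(O_{k+1},w_{k+1})-P\fh(O_k,w_k)-HTw_k\Big).
\]
In this expression, replace $D_k^{-1}D_{k+1}$ by $I$, then $w_{k+1}$ by $w_k$, then $Tw_k$ by $u_k$. Each replacement costs $\cO(\alpha_k\sqrt{M_k})$: the first because $\|D_k^{-1}D_{k+1}-I\|\le1/n_k\lesssim\alpha_k$, the second by \eqref{eq:sizes}, and the third by \eqref{eq:close}. Thus
\begin{equation}\label{eq:heta}
h_k=T_k(\eta_k-Hu_k)+\cO(\alpha_k\sqrt{M_k}),\qquad \eta_k=\fh(O_{k+1},w_k)-P\fh(O_k,w_k).
\end{equation}
The vectors $w_k$ and $u_k$ are $\cF_k$-measurable, and $\E[\eta_k\mid\cF_k]=0$ by the Markov property. Conditional expectation does not increase the $L^2$ norm, so the first two claims in \eqref{eq:h} follow.

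For the third, let $\zeta_k=\bh(O_{k+1})-P\bh(O_k)$. Then $|\zeta_k|\lesssim1$ and $|\eta_k-\zeta_k|\lesssim|w_k|$, so \eqref{eq:heta} gives
\[
h_k-\zeta_k=\cO(\eps_k+\sqrt{\alpha_kM_k})=\cO(n_k^{-p}\sqrt{M_k}).
\]
Hence $\E[h_kh_k^\top]=\E[\zeta_k\zeta_k^\top]+\cO(n_k^{-p}M_k)$. Finally, $\E[\zeta_k\zeta_k^\top\mid O_k]=\Psi(O_k)$, where $\Psi=P(\bh\bh^\top)-(P\bh)(P\bh)^\top$ has values $\cO(1)$. Since $P\bh=\bh-\bt$,
\[
\E_\mu[\Psi]=\E_\mu\big[\bh\bh^\top-(\bh-\bt)(\bh-\bt)^\top\big]=\Gamma .
\]
By \eqref{eq:constants}, $\E[\zeta_k\zeta_k^\top]=\Gamma+\cO(\rho^k)$, and $\rho^k\lesssim n_k^{-p}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
By \eqref{eq:sizes} and \eqref{eq:close}, the three differences in \eqref{eq:compare} are $\cO(\beta_k^{3/2}M_k)$, $\cO(\alpha_k\sqrt{\beta_k}M_k)$ and $\cO(\alpha_k^{3/2}M_k)$. Together with \eqref{eq:steps}, this proves \eqref{eq:compare}. By the definition of $M_k$, it follows that
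\begin{equation}\label{eq:R}
R_k:=\begin{bmatrix}Y_k/\beta_k&0\\Z_k/\beta_k&X_k/\alpha_k\end{bmatrix}=\cO(M_k),\qquad
S_kD_k^{-1}=R_k+\cO(\eps_kM_k).
\end{equation}
The second estimate holds because the two matrices differ only in the block $Z_k^\top/\alpha_k$.

Take the outer product of $u_{k+1}=u_k+D_kh_k$ with itself. By \eqref{eq:h},
\[
D_k^{-1}(S_{k+1}-S_k)D_k^{-1}=\E[h_kh_k^\top]+G_k+G_k^\top,\qquad
G_k=-T_kHS_kD_k^{-1}+\E\big[r_k(D_k^{-1}u_k)^\top\big].
\]
By \eqref{eq:T} and \eqref{eq:R}, the first term of $G_k$ is $-HR_k+\cO(\eps_kM_k)$. By \eqref{eq:h} and \eqref{eq:usize}, the second term has left block column $\cO(\alpha_kM_k/\sqrt{\beta_k})$ and right block column $\cO(\sqrt{\alpha_k}M_k)$. Using \eqref{eq:steps}, we conclude that
\[
D_k^{-1}(S_{k+1}-S_k)D_k^{-1}=\Gamma-HR_k-(HR_k)^\top+
\begin{bmatrix}\cO(n_k^{-m}M_k)&\cO(n_k^{-m}M_k)\\ \cO(n_k^{-m}M_k)&\cO(n_k^{-p}M_k)\end{bmatrix},
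\]
where
\[
HR_k=\begin{bmatrix}(\Delta Y_k+A_{12}Z_k)/\beta_k&A_{12}X_k/\alpha_k\\A_{22}Z_k/\beta_k&A_{22}X_k/\alpha_k\end{bmatrix}.
\]
Multiplying the lower right, lower left and upper left blocks by $\alpha_k^2$, $\alpha_k\beta_k$ and $\beta_k^2$ gives \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Let $t_k=\sum_{j<k}\gamma_j$. Write $I-\gamma_j\cL=e^{-\gamma_j\cL}F_j$, so that $\|F_j-I\|\lesssim\gamma_j^2$. All these maps commute, and $\sum_j\gamma_j^2\lesssim1$ because $\xi>0.5$. Hence $\|\prod_{i=j}^{k-1}(I-\gamma_i\cL)\|\lesssim e^{-\lambda(t_k-t_j)}$ for $j\le k$. Now unroll the recursion. Since $M_k\ge1$ is nondecreasing and $t_{j+1}-t_j\lesssim1$,
\[
\|V_k\|_*\lesssim M_k\sigma_k,\qquad
\sigma_k=e^{-\lambda t_k}+\sum_{j<k}\gamma_jn_j^{-s}e^{-\lambda(t_k-t_j)} .
\]

(i) Since $\xi<1$, we have $\lambda\alpha_j/2\ge s/n_j$ for all $j$ beyond a constant index. From that index on, the sequence $n_j^{-s}e^{\lambda t_j/2}$ is nondecreasing. Therefore $n_j^{-s}\lesssim n_k^{-s}e^{\lambda(t_k-t_j)/2}$ for all $0\le j\le k$. The case $j=0$ shows that $e^{-\lambda t_k}\lesssim n_k^{-s}$. Thus
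\[
\sigma_k\lesssim n_k^{-s}\Big(1+\sum_{j<k}\gamma_je^{-\lambda(t_k-t_j)/2}\Big)
\le n_k^{-s}\Big(1+\int_0^{t_k}e^{-\lambda(t_k-t)/2}\,dt\Big)\lesssim n_k^{-s}.
\]

(ii) Here $t_k=\beta\log n_k+\cO(1)$. As $\lambda\beta\ne s$,
\[
\sigma_k\lesssim n_k^{-\lambda\beta}\Big(1+\sum_{j<k}n_j^{\lambda\beta-s-1}\Big)\lesssim n_k^{-\min(s,\lambda\beta)}.\qedhere
\]
\end{proof}

\end{document}
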